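\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,times,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pk}{\mathbb{P}^k}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sa}{\mathsf{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\TD}{TD}

\title{Rank-Dependent and Minimax Rates for Low-Rank\\ Multi-Task Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider policy evaluation for $N$ tasks that share a transition kernel $P$ on $d$ states and whose value functions span a space of dimension $r$. Bai, Zeng, Romberg and Doan inserted a rank-$k$ truncated singular value decomposition into temporal difference (TD) learning. They stated a squared error bound of order $h^6dN^2\ln(t)/t$, where $h=1/(1-\gamma)$, and asked for a guarantee that scales with the rank. For doubly stochastic kernels, we prove that the truncated iterate of their algorithm has error $\Ocal(h^6k(d+N)/t)$ plus a lower-order term. No spectral gap or incoherence is assumed. Some condition on the kernel is needed: on a deterministic example with four states, their algorithm does not converge to the value functions.

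We then give a TD method that works for every kernel. With $k=r$, its error after $T$ rounds is $\Ocal((\Psi_r(P)+dh^3)/T)$, where $\Psi_r(P)$ is an explicit function of the singular values of $(I-\gamma P)^{-1}$. Matching lower bounds determine the minimax risk up to universal constants, for all $r\ge2$ and $T\ge2$. Over doubly stochastic kernels it is $(r(d+N)h^2+dh^3)/T$ whenever $NT\ge h$.
\end{abstract}

\section{Introduction}

A policy often has to be evaluated under many reward functions, for instance one for each user of a system. If these rewards are combinations of a few common ones, the matrix of value functions has low rank. It then has about $r(d+N)$ free parameters instead of $dN$, and one would like the cost of learning it to fall in the same proportion.

Bai, Zeng, Romberg and Doan \cite{bai} proposed to obtain this saving by bootstrapping TD learning from a truncated singular value decomposition (SVD) of the current estimate. Their main theorem bounds the expected squared Frobenius error by a quantity of order $h^6dN^2\ln(t)/t$. The rank does not appear in this bound, and they leave open whether the complexity scales with $r$. This paper proves rank-dependent rates and determines how large the saving can be. The contributions are the following.

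\begin{itemize}
\item \textbf{A Rank-Dependent Rate for Truncated SVD-TD Learning.} For doubly stochastic kernels, with the algorithm and step size of \cite{bai}, we replace the factor $dN^2\ln t$ by $dN$ for the iterate. For its truncation, the factor in the leading term becomes $k(d+N)$ (Theorem~\ref{thm:tsvd}). When $k=\Ocal(r)$, this dependence on $r,d,N$ and $t$ is optimal.

\item \textbf{A Counterexample for General Kernels.} The theorems of \cite{bai} are stated for all kernels, but their proofs use $\|P\|_2\le1$, which holds only for doubly stochastic $P$. We show that both theorems are false in the stated generality (Theorem~\ref{thm:counter}).

\item \textbf{The Minimax Rate.} We give a model-free method that applies to every kernel and, apart from a one-time cost, uses $\Ocal(k)$ operations per sample (Theorem~\ref{thm:pooled}). It lowers the power of $h$ from six to two in the rank-dependent term and to three in the remaining term. Lower bounds match both terms without logarithmic factors (Theorem~\ref{thm:lower}). The first term is matched for each kernel separately.
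\end{itemize}

\subsection{Related Work}

\noindent\textbf{Low-Rank Multi-Task Reinforcement Learning.} The closest work is \cite{bai}. We take from it the problem, Algorithm~\ref{alg:tsvd}, and the plan of first controlling the part of the iterate outside the true row space and then using it to bound the truncation error. Nagaraj et al.\ \cite{nagaraj} and Guo and Moothedath \cite{guo} study episodic control with low-rank rewards, and treat the rewards and the shared dynamics in separate stages. The sample size in \cite{guo} depends on the smallest nonzero singular value of the reward matrix. Tran et al.\ \cite{tran} study low-rank inverse reinforcement learning, with known dynamics in their analysis. Like successor features \cite{barreto}, their method solves one Bellman equation per basis function. Algorithm~\ref{alg:pooled} uses both of these ideas.

\noindent\textbf{TD Learning with a Shared Subspace.} Wang, Yang and Su \cite{wang} prove a linear speedup for average-reward TD learning with a learned common subspace. They allow Markovian samples and different kernels, which we do not. They assume a lower bound on the smallest nonzero singular value, and they note that their bounds mask the dependence on the dimension.

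\noindent\textbf{Stability and Optimality for a Single Task.} TD learning can diverge when its projection is not weighted by the stationary distribution \cite{tvr}, and features obtained from an SVD can be unstable \cite{ghosh}. Theorem~\ref{thm:counter} exhibits this mechanism for a subspace that moves with the iterate. The cubic dependence on $h$ for one task is well known \cite{azar,pananjady,khamaru}, and our two-state lower bound follows the constructions in that literature.

\noindent\textbf{Matrix Denoising and Concentration.} The rate $r(d+N)$ is classical for a low-rank matrix observed in independent noise; see \cite{klt,mawu}, and \cite{leeb} for weighted losses in an asymptotic model. In Algorithm~\ref{alg:tsvd}, the noise passes through a product of matrices that depend on earlier noise. Schatten-norm methods for random products \cite{huang} cost a logarithm of the dimension. We avoid this by iterating the Gaussian linearization used in \cite{hkz}.

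To our knowledge, neither a rank-dependent rate for the algorithm of \cite{bai} nor the minimax risk of its problem was known before.

\section{Problem Formulation}

Fix a policy and a discount factor $\gamma\in(0,1)$, and put $h=1/(1-\gamma)$. Let $P\in\RR^{d\times d}$ be the transition matrix under the policy. Let $R\in[0,1]^{d\times N}$ hold the expected rewards, one column per task. The goal is to estimate
\[
V_*=GR,\qquad G=(I-\gamma P)^{-1},
\]
under the assumption $\rank V_*=\rank R\le r$. The entries of $V_*$ lie in $[0,h]$.

Sampling is synchronous, as in Algorithm 1 of \cite{bai}. In round $t$, each state $s$ and task $i$ yield a reward $R_t(s,i)\in[0,1]$ with mean $R(s,i)$ and a next state $s'_t(s,i)\sim P(s,\cdot)$. These pairs are independent over $(t,s,i)$, although the two members of a pair may be dependent. The learner has access to the policy and the environment only through the samples. Some independence across tasks is needed for any gain, since $N$ identical tasks with identical samples amount to one task. We write $\mathcal F_t$ for the $\sigma$-field of the rounds before $t$.

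Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of $X$, padded with zeros. We use the unitarily invariant norm
\[
\|X\|_{(m)}=\Big(\sum_{j\le m}\sigma_j(X)^2\Big)^{1/2}.
\]
It satisfies $\|AX\|_{(m)}\le\|A\|_2\|X\|_{(m)}$ and $\|X\|_{(m)}\le\min\{\|X\|_F,\sqrt m\|X\|_2\}$. The kernel enters our results through
\[
\kappa=\max_{s'}\sum_sP(s,s'),\qquad \Psi_m(P)=m\|G\|_F^2+N\|G\|_{(m)}^2 .
\]
We have $\kappa\ge1$, with equality exactly when $P$ is doubly stochastic. Throughout, $C$ and $c$ denote positive universal constants, and $\asymp$ means equality up to such constants.

\section{Temporal Difference Learning with Truncation and Pooling}

Fix $k$ with $r\le k\le\min\{d,N\}$. Let $\Pk(V)$ be the rank-$k$ truncated SVD of $V$, with ties broken by any measurable rule. Then $\Pk(V)=QV=VQ'$ for orthogonal projections $Q,Q'$ that depend on $V$. In particular, no row of $\Pk(V)$ or of $V-\Pk(V)$ is longer than the same row of $V$. Define the sampled transition operator by $(\Sa_tM)(s,i)=M(s'_t(s,i),i)$.

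\begin{algorithm}[h]
\caption{Truncated SVD-TD learning \cite{bai}}\label{alg:tsvd}
\begin{algorithmic}
\State \textbf{Input:} a matrix $V_0$ and step sizes $\alpha_t$
\For{$t=0,1,\dots$}
\State $V_{t+1}=(1-\alpha_t)V_t+\alpha_t\big(R_t+\gamma\,\Sa_t\Pk(V_t)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

Our second algorithm keeps the truncation outside the bootstrap, where it cannot cause instability. It also lets every task use the transitions of every other task. For each $(t,i)$, the map $s\mapsto s'_t(s,i)$ contains one transition from every state, so one round supplies $N$ independent maps. Given such maps $\tau_1,\dots,\tau_n$ and a matrix $B$ with $d$ rows, define
\begin{equation}\label{eq:td}
U_0=0,\qquad U_j(s,\cdot)=B(s,\cdot)+\gamma\,U_{j-1}(\tau_j(s),\cdot),\qquad \TD_n(B)=\frac1n\sum_{j=1}^nU_j .
\end{equation}
This is averaged TD learning with unit step size and reward matrix $B$.

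\begin{algorithm}[h]
\caption{Pooled SVD-TD learning}\label{alg:pooled}
\begin{algorithmic}
\State \textbf{Input:} the number of rounds $T\ge2$
\State Let $\widehat R$ be the average of $R_t$ over the first $\lceil T/2\rceil$ rounds
\State Set $B_1=\Pk(\widehat R)$ and $B_2=\widehat R-B_1$
\State Take $n=N\lfloor T/2\rfloor$ maps $\tau_1,\dots,\tau_n$ from the remaining rounds
\State Set $Y=\TD_n(B_1)+\TD_{\min\{n,\,d+N\}}(B_2)$
\State \textbf{Output:} $\widehat V=\Pk(Y)$
\end{algorithmic}
\end{algorithm}

If $B_1=FH^\top$ with $F\in\RR^{d\times k}$, then $\TD_n(B_1)=\TD_n(F)H^\top$. The long TD run therefore evaluates only $k$ value functions. Algorithm~\ref{alg:pooled} uses $\Ocal(dN)$ memory and $\Ocal(k)$ operations per sample, plus $\Ocal(dN(d+N))$ operations in total for $B_2$ and the two SVDs.

\section{Main Results}

The first theorem concerns the unmodified algorithm of \cite{bai}.

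\begin{thm}\label{thm:tsvd}
Suppose $\gamma\sqrt\kappa<1$, and let $a\ge1/(1-\gamma\sqrt\kappa)$. Run Algorithm~\ref{alg:tsvd} with $\alpha_t=a/(t+a)$, and put $D=\max\{\|V_0\|_F,a\sqrt{dN}\}$. Then for all $t\ge0$,
\begin{align}
\E\|V_t-V_*\|_F^2&\le C\,\frac{a^4D^2}{t+a},\label{eq:raw}\\
\E\|\Pk(V_t)-V_*\|_F^2&\le C\,\frac{a^4h^2\,k(d+N)}{t+a}+C\,\frac{a^8D^2\ln^2(t+a+1)}{(t+a)^2}.\label{eq:trunc}
\end{align}
\end{thm}

For doubly stochastic $P$ we may take $a=h$, which is the step size of \cite{bai}. Suppose also that $V_0$ has entries in $[0,h]$. Then \eqref{eq:raw} is $\Ocal(h^6dN/t)$, which improves \cite[Theorem 2]{bai} by a factor $N\ln t$. The bound \eqref{eq:trunc} is $\Ocal(h^6k(d+N)/t)$ once $t$ exceeds $h^4\min\{d,N\}/k$ by a logarithmic factor.

The contraction steps in \cite{bai} use $\|P\|_2\le1$. This gives $\|P^\top\one\|^2\le d$, and since the entries of $P^\top\one$ sum to $d$, it forces $P^\top\one=\one$. Theorem~\ref{thm:tsvd} thus covers every kernel with that property. The next result shows that no proof can cover all kernels.

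\begin{thm}\label{thm:counter}
There is an instance with $d=N=4$, $r=k=2$, $\gamma=9/10$, and deterministic rewards and transitions, with the following property. For some initial points arbitrarily close to $V_*$, Algorithm~\ref{alg:tsvd} with $\alpha_t=h/(t+h)$ satisfies
\[
V_t\not\to V_*,\qquad \Pk(V_t)\not\to V_*,\qquad V_t\Pi\not\to0,
\]
where $\Pi$ projects onto the orthogonal complement of the row space of $V_*$.
\end{thm}

Algorithm~\ref{alg:pooled} needs no condition on the kernel and has no transient term.

\begin{thm}\label{thm:pooled}
For every kernel $P$ and every $T\ge2$, the output of Algorithm~\ref{alg:pooled} satisfies
\[
\E\|\widehat V-V_*\|_F^2\le C\,\frac{\Psi_k(P)+dh^3}{T}.
\]
\end{thm}

The first term is the cost of learning the rewards, and the second is the cost of learning the dynamics. Both are necessary.

\begin{thm}\label{thm:lower}
Let $2\le r\le\min\{d,N\}$, and let $\widetilde V$ be any estimator based on $T\ge1$ rounds.
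\begin{enumerate}
\item[(a)] For every kernel $P$, even if $P$ is known to the estimator, there is an instance with $\rank R\le r$ on which $\E\|\widetilde V-V_*\|_F^2\ge c\,\Psi_r(P)/T$.
\item[(b)] If $\gamma\ge1/2$, there is an instance with symmetric $P$ and $\rank R=1$ on which $\E\|\widetilde V-V_*\|_F^2\ge c\,dh^2\min\{N,h/T\}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:minimax}
Let $\mathcal K$ be any set of kernels that contains the symmetric ones. For $2\le r\le\min\{d,N\}$, $T\ge2$ and $\gamma\in(0,1)$,
\[
\inf_{\widetilde V}\ \sup_{P\in\mathcal K,\ \rank R\le r}\E\|\widetilde V-V_*\|_F^2\ \asymp\ \frac{\sup_{P\in\mathcal K}\Psi_r(P)}{T}+dh^2\min\Big\{N,\frac hT\Big\}.
\]
The supremum on the left includes all admissible sampling distributions.
\end{cor}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:pooled} with $k=r$ if $h/T\le N$, and use $\widetilde V=0$ otherwise. The lower bound is Theorem~\ref{thm:lower}. When $\gamma<1/2$, part (a) suffices, because $G(s,s)\ge1$ gives $dh^3\le8\|G\|_F^2$.
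\end{proof}

\subsection{Proof of Theorem \ref{thm:tsvd}}

We need two lemmas, both proved in the Appendix. The first is a standard fact about truncation.

\begin{lem}\label{lem:trunc}
If $\rank B\le k$, then for every $Y$ and every $j$,
\[
\|\Pk(Y)-B\|_F^2\le8\|Y-B\|_{(k)}^2,\qquad \sigma_j(Y-\Pk(Y))\le\sigma_j(Y-B).
\]
\end{lem}

Call a random $d\times N$ matrix a \emph{$\sigma$-noise} if its entries are independent and each entry $z$ satisfies $\E e^{\lambda z}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. By Hoeffding's lemma, this inequality holds for a centered variable with values in an interval of length $2\sigma$.

\begin{lem}\label{lem:noise}
\emph{(a)} Let $X_0=0$ and $X_{t+1}=A_tX_t+\zeta_t$. Suppose $A_t$ is $\mathcal F_t$-measurable with $\|A_t\|_2\le1$, and $\zeta_t$ is $\mathcal F_{t+1}$-measurable and is a $\sigma$-noise given $\mathcal F_t$. Then $\E\|X_t\|_2^2\le26\sigma^2t(d+N)$.

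\emph{(b)} If $Z$ is a $\sigma$-noise and $B\in\RR^{d\times d}$ is fixed, then $\E\|BZ\|_2^2\le26\sigma^2(\|B\|_F^2+N\|B\|_2^2)$.
\end{lem}

Fix $m$ with $k\le m\le\min\{d,N\}$. Put $n_t=t+a$ and $\rho=1-1/a\ge\gamma\sqrt\kappa$, and note that $1<h\le a$. Let $M_t=\Pk(V_t)=Q_tV_t$, and let $\Pi$ project onto the orthogonal complement of the row space of $V_*$. We track three errors:
\[
x_t^2=\E\|V_t\Pi\|_{(m)}^2,\qquad e_t^2=\E\|V_t-V_*\|_{(m)}^2,\qquad \delta_t^2=\E\|M_t-V_*\|_F^2 .
\]
We have $x_t\le e_t$ because $V_*\Pi=0$, and $\delta_t^2\le8e_t^2$ by Lemma~\ref{lem:trunc}.

\paragraph{Step 1: boundedness.} For an $\mathcal F_t$-measurable matrix $M$,
\begin{equation}\label{eq:S}
\E[\Sa_tM\mid\mathcal F_t]=PM,\qquad \E[\|\Sa_tM\|_F^2\mid\mathcal F_t]=\sum_{s,s',i}P(s,s')M(s',i)^2\le\kappa\|M\|_F^2 .
\end{equation}
By Jensen's inequality, $\gamma\|P\|_2\le\rho$. Let $v_t^2=\E\|V_t\|_F^2$. Since $\|M_t\|_F\le\|V_t\|_F$, Minkowski's inequality gives
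\[
v_{t+1}\le(1-\alpha_t)v_t+\alpha_t(\sqrt{dN}+\rho v_t).
\]
As $\sqrt{dN}\le(1-\rho)D$, induction gives $v_t\le D$. Also $\|V_*\|_F\le D$. Hence $x_t,e_t,\delta_t\le2D$ for all $t$.

\paragraph{Step 2: splitting the noise.} Write the update as
\begin{equation}\label{eq:update}
V_{t+1}=(1-\alpha_t)V_t+\alpha_t(R+\gamma PM_t+\zeta_t+\xi_t),
\end{equation}
where
\[
\zeta_t=R_t+\gamma\Sa_tV_*-V_*,\qquad \xi_t=\gamma(\Sa_t-P)(M_t-V_*).
\]
The entries of $R_t+\gamma\Sa_tV_*$ are independent and lie in $[0,h]$, and their means form $V_*$. So $\zeta_t$ is an $(h/2)$-noise given $\mathcal F_t$. By \eqref{eq:S}, $\E[\xi_t\mid\mathcal F_t]=0$ and $\E\|\xi_t\|_F^2\le\delta_t^2$. Because of this splitting, we need no entrywise bound on $M_t$. Set
\[
b=\frac h2\sqrt{26\,m(d+N)},\qquad f_t=2D+b\sqrt t+\Big(\sum_{j<t}\delta_j^2\Big)^{1/2}.
\]

\paragraph{Step 3: two linear recursions.} As observed in \cite{bai}, $R\Pi=(I-\gamma P)V_*\Pi=0$. Thus \eqref{eq:update} gives
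\[
V_{t+1}\Pi=A_tV_t\Pi+\alpha_t(\zeta_t+\xi_t)\Pi,\qquad A_t=(1-\alpha_t)I+\alpha_t\gamma PQ_t .
\]
Here $\|A_t\|_2\le1-\alpha_t(1-\rho)=(n_t-1)/n_t$. The rescaled matrix $X_t=(n_t-1)V_t\Pi$ therefore satisfies
\[
X_{t+1}=\tilde A_tX_t+a\zeta_t\Pi+a\xi_t\Pi,\qquad \tilde A_t=\frac{n_t}{n_t-1}A_t,\qquad \|\tilde A_t\|_2\le1 .
\]
Split $X_t$ into three solutions of this recursion, all with the same matrices $\tilde A_t$. They are driven by the initial value, by $\zeta$, and by $\xi$, respectively. We bound the root mean square of $\|\cdot\|_{(m)}$ for each.
\begin{itemize}
\item The first contributes at most $2aD$.
\item The second contributes at most $ab\sqrt t$. This follows from Lemma~\ref{lem:noise}(a), applied before multiplying by $\Pi$ on the right.
\item The expected squared Frobenius norm of the third grows by at most $a^2\delta_j^2$ in step $j$, since the cross term has mean zero.
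\end{itemize}
Hence $(n_t-1)x_t\le af_t$. Since $n_t-1\ge n_t/2$ for $t\ge1$, and $x_0\le f_0$, we obtain
\begin{equation}\label{eq:x}
x_t\le2af_t/n_t\qquad(t\ge0).
\end{equation}

Next, subtracting $V_*=R+\gamma PV_*$ from \eqref{eq:update} gives
\[
V_{t+1}-V_*=\big((1-\alpha_t)I+\alpha_t\gamma P\big)(V_t-V_*)+\alpha_t(\zeta_t+\xi_t)-\alpha_t\gamma P(V_t-M_t).
\]
The first matrix on the right again has norm at most $(n_t-1)/n_t$. Lemma~\ref{lem:trunc} with $B=V_t(I-\Pi)$, which has rank at most $r$, shows that $\|V_t-M_t\|_{(m)}\le\|V_t\Pi\|_{(m)}$. We rescale and split as before, and bound the additional last term by the triangle inequality. This gives $(n_t-1)e_t\le af_t+a\sum_{j<t}x_j$. With \eqref{eq:x} and $e_0\le f_0$,
\begin{equation}\label{eq:e}
e_t\le\frac{2a}{n_t}\Big(f_t+2a\sum_{j<t}\frac{f_j}{n_j}\Big)\qquad(t\ge0).
\end{equation}

\paragraph{Step 4: solving the recursion.} Put
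\[
L=10^4a^4,\qquad \nu_t=\min\{n_t,L\},\qquad \ell_t=2+\ln(n_t/\nu_t),\qquad g_t=2b\sqrt{n_t}+8D\sqrt{\nu_t}.
\]
We show by induction that $f_t\le g_t$. This is clear for $t=0$. Suppose it holds up to time $t$. The functions $u^{-1/2}$ and $\sqrt{\min\{u,L\}}/u$ are decreasing. Comparing with their integrals over $(0,n_t)$ gives
\[
\sum_{j<t}\frac{g_j}{n_j}\le 4b\sqrt{n_t}+8D\ell_t\sqrt{\nu_t}.
\]
The right side lies between $2g_t$ and $\ell_tg_t$. So \eqref{eq:e} yields
\begin{equation}\label{eq:efinal}
e_t\le\frac{5a^2}{n_t}\big(4b\sqrt{n_t}+8D\ell_t\sqrt{\nu_t}\big)\le\frac{5a^2\ell_tg_t}{n_t},
\end{equation}
and the same holds at all earlier times. The function $(2+\ln(u/L))^2/u^2$ decreases on $[L,\infty)$, so
\[
\sum_{j:\,n_j>L}\frac{\ell_j^2}{n_j^2}\le\frac4{L^2}+\frac1L\int_0^\infty(2+y)^2e^{-y}\,dy\le\frac{11}L .
\]
At most $\nu_{t+1}$ indices $j\le t$ have $n_j\le L$, and for these we use $\delta_j\le2D$. For the others we use $\delta_j^2\le8e_j^2$ and \eqref{eq:efinal}. Since $g_j$ is nondecreasing,
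\[
\sum_{j\le t}\delta_j^2\le4D^2\nu_{t+1}+\frac{2200a^4}{L}\,g_{t+1}^2\le4D^2\nu_{t+1}+\frac{g_{t+1}^2}4 .
\]
Therefore $f_{t+1}\le b\sqrt{n_{t+1}}+4D\sqrt{\nu_{t+1}}+g_{t+1}/2=g_{t+1}$, which completes the induction.

Now \eqref{eq:efinal} holds for all $t$, and squaring it gives
\[
e_t^2\le\frac{Ca^4}{n_t}\Big(h^2m(d+N)+D^2\,\frac{\ell_t^2\nu_t}{n_t}\Big).
\]
For \eqref{eq:raw}, take $m=\min\{d,N\}$. Then $h^2m(d+N)\le2D^2$, and $\ell_t^2\nu_t/n_t\le\sup_{y\ge0}(2+y)^2e^{-y}=4$. For \eqref{eq:trunc}, take $m=k$ and use $\delta_t^2\le8e_t^2$, $\nu_t\le L$ and $\ell_t\le4\ln(n_t+1)$. \qed

\subsection{Proof of Theorem \ref{thm:counter}}

Let $\one\in\RR^4$ be the all-ones vector, fix any $\varepsilon\in(0,1/4]$, and put
\[
K=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad
P_\circ=\begin{pmatrix}1&0\\1&0\end{pmatrix},\quad
R_\circ=\begin{pmatrix}0.1&0\\-0.4&0\end{pmatrix},\quad
Z_*=\begin{pmatrix}1&0\\0.5&0\end{pmatrix},\quad
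Z_0=\begin{pmatrix}1&\varepsilon\\0.5&\varepsilon\end{pmatrix}.
\]
Take $P=I_2\otimes P_\circ$ and $R=\frac12\one\one^\top+K\otimes R_\circ$. The rewards lie in $[0.1,0.9]$, and $V_*=5\one\one^\top+K\otimes Z_*$ has rank two. Start from $V_0=5\one\one^\top+K\otimes Z_0$. The step size is $\alpha_t=10/(t+10)$.

We claim that $V_t=5\one\one^\top+K\otimes Z_t$, where $Z_t$ has rows $z_t$ and $z_t-(0.5,0)$ with $\|z_t\|\le2$. Suppose this holds at time $t$. The two summands have orthogonal row spaces and orthogonal column spaces. So $V_t$ has singular values $20$, $2\sigma_1(Z_t)$, $2\sigma_2(Z_t)$ and $0$, with $\sigma_1(Z_t)<4$. Under any tie-breaking rule,
\[
\mathbb P^2(V_t)=5\one\one^\top+K\otimes(u_tu_t^\top Z_t)
\]
for a top left singular vector $u_t$ of $Z_t$. Let $\bar z_t$ be the first row of $u_tu_t^\top Z_t$, so that $\|\bar z_t\|\le\|z_t\|$. The update preserves the difference of the two rows and gives
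\begin{equation}\label{eq:z}
z_{t+1}=(1-\alpha_t)z_t+\alpha_t\big((0.1,0)+0.9\,\bar z_t\big).
\end{equation}
Thus $\|z_{t+1}\|\le2$, and the claim follows.

The second column of $Z_t$ has the form $(y_t,y_t)^\top$. By \eqref{eq:z},
\[
y_{t+1}=\mu_ty_t,\qquad \mu_t=1-\alpha_t+0.9\,\alpha_t\,u_{t,1}(u_{t,1}+u_{t,2}).
\]
We check that every $\mu_t$ is positive. Every unit vector satisfies $u_1(u_1+u_2)\ge(1-\sqrt2)/2>-0.21$. For $t\ge2$ we have $\alpha_t\le5/6$, so $\mu_t\ge1-\frac56\cdot1.189>0$. For $t=0,1$ it suffices that $Z_t$ has positive entries, since $u_t$ is then positive up to sign by the Perron--Frobenius theorem. This holds for $Z_0$, and so $y_1>0$. Also $\|\bar z_0-z_0\|\le\sigma_2(Z_0)\le\sqrt2\varepsilon<0.36$. The first coordinate of $z_1$ therefore exceeds $0.1+0.9\cdot0.64>0.5$, and $Z_1$ is positive too. We conclude that $y_t>0$ for all $t$.

Suppose $y_t\to0$. Then $\|\bar z_t-z_t\|\le\sigma_2(Z_t)\le\sqrt2y_t\to0$. Rewrite \eqref{eq:z} as
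\[
z_{t+1}-(1,0)=(1-\alpha_t/10)\big(z_t-(1,0)\big)+0.9\,\alpha_t(\bar z_t-z_t).
\]
Since $\sum_t\alpha_t=\infty$, this gives $Z_t\to Z_*$. Hence $u_t\to(2,1)^\top/\sqrt5$ up to sign, and $0.9\,u_{t,1}(u_{t,1}+u_{t,2})\to1.08$. So $\mu_t>1$ for all large $t$, which contradicts $0<y_t\to0$.

Thus $y_t\not\to0$. Two of the assertions follow from $\|V_t-V_*\|_F\ge\|V_t\Pi\|_F=2\sqrt2\,y_t$. Finally, if $\mathbb P^2(V_t)\to V_*$, the second coordinate of $\bar z_t$ would tend to zero, and \eqref{eq:z} would give $y_t\to0$. \qed

\subsection{Proof of Theorem \ref{thm:pooled}}

The following lemma controls the TD stage for every sample size. Its proof is in the Appendix.

\begin{lem}\label{lem:td}
If $B$ is fixed and its rows have Euclidean norm at most $\beta$, then $\E\|\TD_n(B)-GB\|_F^2\le3d\beta^2h^3/n$ for all $n\ge1$.
\end{lem}

The matrix $Z=\widehat R-R$ is a $\sigma$-noise with $\sigma^2=1/(2T)$, and it is independent of the maps $\tau_j$. Since $Y-V_*=GZ+(Y-G\widehat R)$, Lemma~\ref{lem:trunc} gives
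\begin{equation}\label{eq:split}
\|\widehat V-V_*\|_F^2\le16\|GZ\|_{(k)}^2+16\|Y-G\widehat R\|_F^2 .
\end{equation}

For the first term, write $G=G_1+G_2$ with $G_1=\Pk(G)$. The entries of $Z$ are independent and centered with variance at most $\sigma^2$, so $\E\|G_1Z\|_F^2\le\sigma^2N\|G\|_{(k)}^2$. By Lemma~\ref{lem:noise}(b),
\[
\E\|G_2Z\|_{(k)}^2\le k\,\E\|G_2Z\|_2^2\le26\sigma^2\big(k\|G\|_F^2+Nk\,\sigma_{k+1}(G)^2\big)\le26\sigma^2\Psi_k(P).
\]
Hence $\E\|GZ\|_{(k)}^2\le27\Psi_k(P)/T$.

For the second term, condition on $\widehat R$ and apply Lemma~\ref{lem:td} to $B_1$ and $B_2$. Their rows have norm at most $\sqrt N$, and $n\ge NT/3$. The expected squared error for $B_1$ is therefore at most $9dh^3/T$. The same holds for $B_2$ if $n\le d+N$.

If $n>d+N$, we use instead that the rows of $B_2$ have norm at most $\|B_2\|_2\le\|Z\|_2$, by Lemma~\ref{lem:trunc}. By Lemma~\ref{lem:noise}(b), the expected squared error for $B_2$ is then at most
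\[
\frac{3dh^3\,\E\|Z\|_2^2}{d+N}\le\frac{39dh^3}T .
\]
In both cases $\E\|Y-G\widehat R\|_F^2\le96dh^3/T$. Substituting into \eqref{eq:split} proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use the van Trees inequality \cite{gill} in the following form. Let $\theta\in\RR^p$ have a compactly supported $C^1$ density $q$ with finite information matrix $J=\int\nabla q\nabla q^\top/q$. Let the data take finitely many values, with probabilities that are positive and smooth in $\theta$ near the support of $q$. Let $\mathcal I(\theta)$ be their Fisher information. Then for every smooth real function $\psi$, every estimator $\tilde\psi$ and every unit vector $u$,
\begin{equation}\label{eq:vt}
\E(\tilde\psi-\psi(\theta))^2\ge\frac{(\E\langle u,\nabla\psi(\theta)\rangle)^2}{u^\top(\E\,\mathcal I(\theta)+J)u}.
\end{equation}

For part (a), we must perturb the rewards along singular vectors of $G$ and keep them in $[0,1]$. The next lemma, proved in the Appendix, provides a prior with bounded information on any central section of a cube.

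\begin{lem}\label{lem:prior}
Let $(w_e)$ be finitely many vectors in $\RR^p$ with $\sum_ew_ew_e^\top=I$. There is a $C^1$ density supported on $\{\theta:\max_e|\langle w_e,\theta\rangle|\le1/4\}$ with $J\preceq16\pi^2I$.
\end{lem}

\paragraph{Part (a).} Let $\Phi_1,\dots,\Phi_p\in\RR^{d\times N}$ be orthonormal in the Frobenius inner product, and put
\[
R_\theta=\tfrac12\one\one^\top+\sum_j\theta_j\Phi_j .
\]
For an entry $e=(s,i)$, let $w_e=(\Phi_j(e))_{j\le p}$. Then $\sum_ew_ew_e^\top=I$. Draw $\theta$ from the prior of Lemma~\ref{lem:prior}, so that $R_\theta$ has entries in $[1/4,3/4]$. Let the rewards be Bernoulli with means $R_\theta$, independent of the next states. Then
\[
\mathcal I(\theta)=T\sum_e\frac{w_ew_e^\top}{R_\theta(e)(1-R_\theta(e))}\preceq\frac{16T}3I .
\]
The denominator in \eqref{eq:vt} is thus at most $164T$. Each entry of $GR_\theta$ is affine in $\theta$. Apply \eqref{eq:vt} to each nonconstant entry, with $u$ along its gradient, and sum. The Bayes risk satisfies
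\begin{equation}\label{eq:bayes}
\E\|\widetilde V-GR_\theta\|_F^2\ge\frac1{164T}\sum_j\|G\Phi_j\|_F^2 .
\end{equation}

We use two families, for each of which $\rank R_\theta\le r$. The first consists of the coordinate matrices in the first $r-1$ columns. The sum in \eqref{eq:bayes} is then $(r-1)\|G\|_F^2\ge r\|G\|_F^2/2$. The second consists of the $N(r-1)$ matrices that have one of the top $r-1$ right singular vectors of $G$ in one column and zeros elsewhere. The sum is then $N\|G\|_{(r-1)}^2\ge N\|G\|_{(r)}^2/2$. One of these sums is at least $\Psi_r(P)/4$, and some $\theta$ has risk at least the Bayes risk.

\paragraph{Part (b).} Here $h\ge2$. Form $\lfloor d/2\rfloor$ pairs of states, and make any remaining state absorbing with reward zero. In pair $j$, the chain switches state with probability $\theta_j$ and otherwise stays. Every task pays $1$ in the first state of each pair and $0$ in the second. Thus $P$ is symmetric and $\rank R=1$. Adding and subtracting the two Bellman equations shows that the value of the first state is
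\[
\psi(\theta_j)=\frac h2+\frac1{2(1-\gamma+2\gamma\theta_j)}.
\]
Draw the $\theta_j$ independently from the squared-cosine density on $[1/(2h),1/h]$, whose information is $16\pi^2h^2$. On this interval, $-\psi'(\theta_j)=\gamma/(1-\gamma+2\gamma\theta_j)^2\ge h^2/18$. The data contain $2NT$ transitions from pair $j$, so their information about $\theta_j$ is $2NT/(\theta_j(1-\theta_j))\le8NTh$. Apply \eqref{eq:vt} to the first state of each pair in each task. The Bayes risk is at least
\[
N\Big\lfloor\frac d2\Big\rfloor\frac{h^4/324}{8NTh+16\pi^2h^2}\ge c\,dh^2\min\Big\{N,\frac hT\Big\}.
\]
This proves the theorem. \qed

\section{Examples}

We evaluate the rates in three cases, taking $k=r\ge2$, $\gamma\ge1/2$ and $T\ge h$. As a baseline, any method that estimates each task from its own samples has worst-case error at least $c\,dNh^3/T$. This follows from the proof of Theorem~\ref{thm:lower}(b), with $2T$ transitions per pair in place of $2NT$.

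\paragraph{Doubly stochastic kernels.} The singular values of $G$ lie in $[1/2,h]$, so
\[
r(d+N)/4\le\Psi_r(P)\le r(d+N)h^2 .
\]
By Theorem~\ref{thm:lower}(a), the leading term of \eqref{eq:trunc} is optimal in $r,d,N$ and $t$ for every such kernel. The upper value is attained at $P=I$. By Corollary~\ref{cor:minimax}, the minimax risk over this class is of order
\[
\frac{r(d+N)h^2+dh^3}{T}.
\]
Algorithm~\ref{alg:pooled} thus reaches a small mean squared error $\epsilon$ per entry with $\Ocal((r(d+N)h^2+dh^3)/\epsilon)$ samples in total. The baseline needs order $dNh^3/\epsilon$.

\paragraph{The uniform kernel.} For $P=\one\one^\top/d$, the singular values of $G$ are $h,1,\dots,1$. Hence $\Psi_r(P)\asymp r(d+N)+Nh^2$, and the horizon no longer multiplies the rank.

\paragraph{An absorbing state.} If every state moves to state $1$, all entries in the first column of $G$ are at least $\gamma h$. Then $\Psi_r(P)\ge dNh^2/4$. Every kernel satisfies $\|G\|_F^2\le dh^2$, and hence $\Psi_r(P)\le2dNh^2$. The minimax risk over all kernels is therefore of order $(dNh^2+dh^3)/T$ for every $r\ge2$. So no algorithm gains from low rank uniformly over all kernels, and a rank-dependent bound has to involve $P$.

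\section{Discussion and Future Work}

The benefit of low rank in multi-task policy evaluation is governed by $\Psi_r(P)$. Truncating inside the bootstrap gives the optimal dependence on the dimensions for doubly stochastic kernels, but it can fail for others. Pooling the transitions and truncating outside the bootstrap is minimax optimal. Three questions remain open.

\begin{itemize}
\item \textbf{The Horizon in Algorithm~\ref{alg:tsvd}:} Theorem~\ref{thm:tsvd} keeps the factor $h^6$ of \cite{bai}. We do not know the correct power for that algorithm.
\item \textbf{The Stability Region:} The condition $\gamma\sqrt\kappa<1$ is sufficient for Algorithm~\ref{alg:tsvd}, and Theorem~\ref{thm:counter} shows that it cannot simply be dropped. We have not characterized the kernels on which the algorithm converges.
\item \textbf{Sampling along Trajectories:} Our results assume independent synchronous samples. With trajectory data, $\Psi_r(P)$ would have to account for how often each task visits each state.
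\end{itemize}

\section{Appendix}

\subsection*{Proof of Lemma \ref{lem:trunc}}

Put $E=Y-B$ and $\Delta=\Pk(Y)-B$. By the Eckart--Young theorem, $\|E-\Delta\|_F\le\|E\|_F$. Since $\rank\Delta\le2k$, von Neumann's trace inequality gives
\[
\|\Delta\|_F^2\le2\langle E,\Delta\rangle\le2\|E\|_{(2k)}\|\Delta\|_F\le2\sqrt2\,\|E\|_{(k)}\|\Delta\|_F .
\]
For the second claim, Weyl's inequality gives $\sigma_j(Y-\Pk(Y))=\sigma_{j+k}(Y)\le\sigma_j(E)+\sigma_{k+1}(B)=\sigma_j(E)$. \qed

\subsection*{Proof of Lemma \ref{lem:noise}}

The unit sphere of $\RR^N$ has a $1/2$-net of size at most $5^N$, and $\|X\|_2\le2\max_y\|Xy\|$ with $y$ ranging over the net. Suppose $\lambda>0$ and $\E e^{\lambda\|Xy\|^2/2}\le e^\Lambda$ for every unit vector $y$. Bounding the maximum by a sum and using Jensen's inequality gives
\begin{equation}\label{eq:net}
\E\|X\|_2^2\le\frac8\lambda\,(N\ln5+\Lambda).
\end{equation}

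If $Z$ is a $\sigma$-noise and $\|y\|=1$, then $\E e^{\langle u,Zy\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Let $g$ be a standard Gaussian vector in $\RR^d$, so that $e^{\lambda\|v\|^2/2}=\E_ge^{\sqrt\lambda\langle g,v\rangle}$. For fixed $x$ and $B$, exchanging the expectations gives
\begin{equation}\label{eq:lin}
\E e^{\lambda\|x+BZy\|^2/2}\le\E_g\exp\Big(\sqrt\lambda\langle g,x\rangle+\frac{\lambda\sigma^2}2\|B^\top g\|^2\Big).
\end{equation}

(a) Apply \eqref{eq:lin} conditionally on $\mathcal F_t$, with $B=I$ and $x=A_tX_ty$. Since $\|x\|\le\|X_ty\|$, for $\lambda\sigma^2<1$ we get
\[
\E\big[e^{\lambda\|X_{t+1}y\|^2/2}\mid\mathcal F_t\big]\le(1-\lambda\sigma^2)^{-d/2}\exp\Big(\frac{\lambda\|X_ty\|^2}{2(1-\lambda\sigma^2)}\Big).
\]
It follows by induction that $\E e^{\lambda\|X_ty\|^2/2}\le(1-\lambda t\sigma^2)^{-d/2}$ whenever $\lambda\ge0$ and $\lambda t\sigma^2<1$. Indeed, with $\lambda'=\lambda/(1-\lambda\sigma^2)$ we have $(1-\lambda\sigma^2)(1-\lambda't\sigma^2)=1-\lambda(t+1)\sigma^2$. For $t\ge1$, use \eqref{eq:net} with $\lambda=1/(2t\sigma^2)$ and $\Lambda=(d/2)\ln2$, and note that $16\ln5<26$.

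(b) We may assume $B\ne0$. Take $x=0$ and $\lambda=1/(2\sigma^2\|B\|_2^2)$ in \eqref{eq:lin}. The right side equals $\det(I-\lambda\sigma^2BB^\top)^{-1/2}$. This is at most $e^{\lambda\sigma^2\|B\|_F^2}$, because $-\ln(1-u)\le2u$ on $[0,1/2]$. Now apply \eqref{eq:net}. \qed

\subsection*{Proof of Lemma \ref{lem:td}}

Write $U_j(s)$ for row $s$ of $U_j$. By \eqref{eq:td}, $\|U_j(s)\|\le\beta h$ and $\E U_j=\sum_{l<j}\gamma^lP^lB$. Each row of $\E U_j-GB$ therefore has norm at most $\gamma^j\beta h$. By convexity, the squared bias of each row of $\TD_n(B)$ is at most
\[
\frac1n\sum_{j=1}^n\gamma^{2j}\beta^2h^2\le\frac{\beta^2h^3}n .
\]

For $j\ge l$, unrolling \eqref{eq:td} gives $U_j(s)=W+\gamma^{j-l}U_l(\tilde s)$. Here the vector $W$ and the state $\tilde s$ depend only on $\tau_{l+1},\dots,\tau_j$. In particular, $W$ is independent of $U_l$. Hence
\[
\E\big\langle U_j(s)-\E U_j(s),\,U_l(s)-\E U_l(s)\big\rangle
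=\gamma^{j-l}\,\E\big\langle U_l(\tilde s),\,U_l(s)-\E U_l(s)\big\rangle\le\gamma^{j-l}\beta^2h^2,
\]
by the Cauchy--Schwarz inequality. Summing over $j$ and $l$ bounds the total variance of each row of $\TD_n(B)$ by $2\beta^2h^3/n$. Add the squared bias and sum over the $d$ rows. \qed

\subsection*{Proof of Lemma \ref{lem:prior}}

Let $\phi(x)=\cos^2(2\pi x)$ for $|x|\le1/4$, and $\phi(x)=0$ otherwise. Take
\[
q(\theta)\propto\prod_e\phi(\langle w_e,\theta\rangle).
\]
The support is compact, because $\|\theta\|^2=\sum_e\langle w_e,\theta\rangle^2$. The gradient of $q$ is Lipschitz, so $\int\nabla^2q=0$. Where $q>0$, we have $\nabla q\nabla q^\top/q=\nabla^2q-q\nabla^2\ln q$. Therefore
\[
J=8\pi^2\sum_e\E\big[\sec^2(2\pi\langle w_e,\theta\rangle)\big]\,w_ew_e^\top .
\]
It remains to bound each expectation by $2$ when $w_e\ne0$.

The density of $\langle w_e,\theta\rangle$ is proportional to $\phi(x)\chi(x)$, where $\chi(x)$ is the integral of $\prod_{e'\ne e}\phi(\langle w_{e'},\theta\rangle)$ over the hyperplane $\langle w_e,\theta\rangle=x$. The function $\chi$ is finite and even. It is also log-concave, because $\phi$ is log-concave and marginals of log-concave functions are log-concave \cite{prekopa}. So both $\chi$ and $\phi$ are nonincreasing on $[0,1/4]$. The mean of $\phi$ on that interval is $1/2$, and Chebyshev's integral inequality gives
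\[
\E\big[\sec^2(2\pi\langle w_e,\theta\rangle)\big]=\frac{\int_0^{1/4}\chi}{\int_0^{1/4}\phi\chi}\le2 .
\]
Hence $J\preceq16\pi^2\sum_ew_ew_e^\top=16\pi^2I$. \qed

\end{document}
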